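\documentclass[10pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.5cm]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\m}{\mathbf m}
\newcommand{\x}{\mathbf x}
\newcommand{\OD}{\partial\Omega_D}
\newcommand{\ON}{\partial\Omega_N}
\newcommand{\I}{\mathcal I}
\newcommand{\Dc}{\mathcal D}
\newcommand{\Nc}{\mathcal N}
\newcommand{\Lc}{\mathcal L}
\newcommand{\Ec}{\mathcal E}
\newcommand{\Vc}{\mathcal V}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\re}{Re}

\begin{document}
\title{Boundary stabilization of wave equations by gradient multipliers,\\
with no orientation condition at the interface}
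\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the wave equation in a bounded $C^2$ domain of $\R^n$, $n\ge2$. A Dirichlet condition holds on a non-empty part of the boundary where $\m\cdot\nu\le0$, and the feedback $\partial_\nu u=-(\m\cdot\nu)g(u')$ acts on the rest, where $\m\cdot\nu\ge0$. The two parts meet along a $C^3$ interface, near which the boundary is $C^3$. Earlier proofs of uniform decay need an orientation condition $\m\cdot\tau\le0$ on this interface. We remove it for every multiplier of Cornilleau and Loh\'eac which is a gradient, and for the gradient of every $C^2$ function with positive definite Hessian. This includes $\m=\x-\x_0$. For continuous non-decreasing $g$, the energy decays exponentially if $g$ is comparable to a linear function, and rationally if $g$ is allowed to degenerate like a power at the origin.
\end{abstract}

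\section*{Introduction}

This paper deals with the decay of waves in a bounded domain $\Omega\subset\R^n$ whose boundary consists of a clamped part $\OD$ and an active part $\ON$. Given a vector field $\m$, the multiplier, and a non-decreasing function $g$, the system is
$$(S)\qquad\begin{cases}
u''-\Delta u=0&\text{in }\Omega\times(0,\infty),\\
u=0&\text{on }\OD\times(0,\infty),\\
\partial_\nu u=-(\m\cdot\nu)\,g(u')&\text{on }\ON\times(0,\infty),\\
(u,u')(0)=(u_0,u_1)&\text{in }\Omega.
\end{cases}$$
Here $\nu$ is the outward unit normal, $\m\cdot\nu\ge0$ on $\ON$ and $\m\cdot\nu\le0$ on $\OD$. The question is whether the energy
$$E(t)=\frac12\int_\Omega\bigl(|u'(t)|^2+|\nabla u(t)|^2\bigr)\,d\x$$
tends to zero uniformly on bounded sets of data.

Komornik and Zuazua \cite{KZ} introduced this feedback with $\m=\x-\x_0$; see also \cite{Ko}. Solutions are singular along the interface $\Gamma$ between $\OD$ and $\ON$, so the multiplier argument rests on a Rellich inequality. It is due to Grisvard \cite{Gr} for $n\le3$ and to Bey, Loh\'eac and Moussaoui \cite{BLM} in general. To obtain it, one discards the integral over $\Gamma$ of $\m\cdot\tau$ times the square of the singularity coefficient, where $\tau$ is the unit conormal pointing from $\ON$ into $\OD$. One therefore needs $\m\cdot\tau\le0$. Under this condition, uniform decay was extended to rotated multipliers by Cornilleau, Loh\'eac and Osses \cite{CLO}, and to a cone of Lipschitz multipliers by Cornilleau and Loh\'eac \cite{CL}. The last paper is our starting point.

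The condition is restrictive. For example, we show in Section 5 that no multiplier satisfies it in a $C^2$ plane domain with two or more holes.

Micro-local methods have also been applied to mixed conditions, which are not covered by the theory of Bardos, Lebeau and Rauch \cite{BLR} when $\Gamma\neq\emptyset$. For boundary damping, Cornilleau and Robbiano \cite{CR1} proved logarithmic decay of strong solutions without a geometric condition. In \cite{CR2} they proved exponential decay for internal damping in smooth domains, under a modified geometric control condition which requires in particular that the geodesics of $\Gamma$ enter the damped region. In $(S)$ the gain $\m\cdot\nu$ vanishes on the whole of $\Gamma$.

We prove that the orientation condition can be dropped when $\m$ is a gradient, in every dimension and with the same regularity of $\Omega$, $\Gamma$ and $\m$ as in \cite{CL}.

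\section{Notations and main results}

We assume that
\begin{equation}\label{G}
\Omega\subset\R^n\ (n\ge2)\text{ is open, bounded and connected, with boundary of class }C^2.
\end{equation}
Let $\m\in W^{1,\infty}(\Omega;\R^n)$, and let $\lambda_\m$ be the least eigenvalue of the symmetric part $(\nabla\m)^s$ of $\nabla\m$. We require that
\begin{equation}\label{M}
c_0\le\dv\m-\alpha\le2\lambda_\m-c_0\quad\text{a.e., for some }\alpha\in C(\overline\Omega)\text{ and }c_0>0.
\end{equation}
The multipliers of \cite{CL} are those for which $\alpha$ can be taken constant. Any $\m\in C^1(\overline\Omega)$ with $\lambda_\m>0$ on $\overline\Omega$ also satisfies \eqref{M}, with $\alpha=\dv\m-\lambda_\m$.

The boundary is the disjoint union of two relatively open sets $\OD$, $\ON$ and of their common boundary $\Gamma$. As in \cite{CL}, we suppose that
\begin{gather}
\OD\ne\emptyset,\quad\Gamma\text{ is a }C^3\text{ submanifold of dimension }n-2,\quad\partial\Omega\text{ is }C^3\text{ near }\Gamma,\label{R}\\
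\m\cdot\nu\ge0\text{ on }\ON,\qquad\m\cdot\nu\le0\text{ on }\OD.\label{S1}
\end{gather}
The function $g$ is continuous and non-decreasing, and for some $p\ge1$ and $k_\pm>0$,
\begin{equation}\label{F}
k_-\min\{|s|,|s|^p\}\le|g(s)|\le k_+|s|\qquad(s\in\R).
\end{equation}
Let $H^1_D=\{v\in H^1(\Omega):v=0\text{ on }\OD\}$. Then $(S)$ defines a contraction semigroup on $H^1_D\times L^2(\Omega)$, and the data of strong solutions are dense \cite{Ko,CL}.

On $\Gamma$, let $\tau$ be the unit vector tangent to $\partial\Omega$, normal to $\Gamma$ and pointing into $\OD$. The orientation condition of \cite{BLM,CLO,CL} is
\begin{equation}\label{S2}
\m\cdot\tau\le0\quad\text{on }\Gamma.
\end{equation}
We replace it by the following weaker assumption:
\begin{equation}\label{P}
\begin{array}{c}
\text{there is }\varphi\in C^1(\overline\Omega),\text{ positive on the closure of }\{\x\in\Gamma:\m\cdot\tau>0\},\\
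\text{such that }\m=\nabla\varphi\text{ on }\{\varphi>0\}.
\end{array}
\end{equation}
\emph{Every gradient field satisfies \eqref{P}}, since a constant may be added to its potential. If \eqref{S2} holds, then \eqref{P} holds with $\varphi=-1$.

\subsubsection*{Exponential boundary stabilization}

\begin{theorem}\label{T1}
Assume \eqref{G}--\eqref{F} with $p=1$. Suppose that $\m$ is a gradient, or more generally that \eqref{P} holds. Then there is $C>0$ such that every solution of $(S)$ with data in $H^1_D\times L^2(\Omega)$ satisfies
$$E(t)\le E(0)\exp(1-t/C)\qquad(t\ge0).$$
\end{theorem}

\subsubsection*{Rational boundary stabilization}

\begin{theorem}\label{T2}
Under the same assumptions with $p>1$, one has $E(t)\le Ct^{-2/(p-1)}$ for $t>0$, where $C$ depends on the data only through a bound for $E(0)$.
\end{theorem}

\begin{remark}
The proof is by contradiction, so it gives no explicit constants, unlike that of \cite{CL}. It leaves open the case of rotated multipliers which violate \eqref{S2}.
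\end{remark}

Here is the idea. At high frequency, the interface term in the Rellich relation comes from waves that concentrate on $\Gamma$. Such waves must occupy, on arrival or on departure, every reflected ray of the cone of diffraction. At a point where $\varphi$ is largest on the support of the limiting energy, convexity leaves some of these rays empty. The interface term therefore vanishes nearby, and a multiplier $\chi(\varphi)\nabla\varphi$ can be used. When $n\ge3$ we must also exclude waves guided along $\Gamma$.

Section 2 gives a Rellich relation for the Helmholtz equation and introduces a semiclassical measure. Section 3 studies the interface term. Theorems \ref{T1} and \ref{T2} are proved in Section 4, and Section 5 contains examples.

\section{Rellich relation}

Put $a=\max(\m\cdot\nu,0)$, a Lipschitz function on $\partial\Omega$ which vanishes on $\overline{\OD}$. We write $\|\cdot\|$ for $L^2$ norms and operator norms. Both theorems will follow from this estimate.

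\begin{proposition}\label{Res}
Assume \eqref{G}--\eqref{S1} and \eqref{P}. There is $C$ such that, for all large $k$, every complex-valued $u\in H^1_D$ with
\begin{equation}\label{Helm}
\Delta u+k^2u=f\in L^2(\Omega),\qquad\partial_\nu u=-ikau\ \text{ on }\ON
\end{equation}
satisfies $k\|u\|+\|\nabla u\|\le C\|f\|$.
\end{proposition}

Suppose that this fails. Since $\|\nabla u\|^2\le k^2\|u\|^2+\|f\|\|u\|$, there is a sequence of solutions of \eqref{Helm} with
$$k=1/h\to\infty,\qquad\|ku\|=1,\qquad\|f\|\to0.$$
We keep this sequence until we reach a contradiction in Section 4, and we pass to subsequences freely. Testing \eqref{Helm} with $u$, and with $\vartheta u$ for smooth $\vartheta$, gives
\begin{equation}\label{basic}
k^2\int_{\partial\Omega}a|u|^2\to0,\qquad\int_\Omega\vartheta\,(|\nabla u|^2-k^2|u|^2)\to0.
\end{equation}
By density, the second limit holds for all $\vartheta\in C(\overline\Omega)$.

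Set $e(u)=|\nabla u|^2+k^2|u|^2$, $d=\dist(\cdot,\partial\Omega)$ and $d_\Gamma=\min(1,\dist(\cdot,\Gamma))$. Fix $\chi_0\in C_c^\infty((-1,1);[0,1])$ equal to $1$ on $[-\frac12,\frac12]$. For a real Lipschitz field $X$, write $Xu=X\cdot\nabla u$ and
$$\I(X)=\int_\Omega2(\nabla X)^s(\nabla u,\nabla\bar u)-\dv X\,(|\nabla u|^2-k^2|u|^2)+2\re(fX\bar u).$$
The next lemma is a form of the inequality of \cite{Gr,BLM,CL}. We prove it by one-sided translations, in the spirit of \cite{Sa}.

\begin{lemma}\label{Rel}
If $X\cdot\nu=0$ and $X\cdot\tau\le0$ on $\Gamma$, then
\begin{equation}\label{rel}
\I(X)\le\int_{\OD}X\cdot\nu\,|\partial_\nu u|^2+\int_{\ON}2\re(\partial_\nu u\,X\bar u)-X\cdot\nu\,(|\nabla u|^2-k^2|u|^2),
\end{equation}
with equality if $X=0$ on $\Gamma$. Moreover $\int_{\ON}a|\nabla u|^2=O(1)$.
\end{lemma}

\begin{proof}
Away from $\Gamma$, $u$ is $H^2$ up to the boundary. For fields vanishing near $\Gamma$, equality is the classical Rellich identity. If $X=0$ on $\Gamma$, the fields $(1-\chi_0(d_\Gamma/L))X$ are uniformly Lipschitz, so $\I$ passes to the limit $L\to0$. Extend $\nu$ to a Lipschitz field. The choices $X=\dist(\cdot,\OD)\nu$ and $X=\dist(\cdot,\ON)\nu$, with Fatou's lemma, show that $d_\Gamma|\nabla u|^2\in L^1(\partial\Omega)$. Hence the boundary terms also pass to the limit, which proves the equality. A Lipschitz extension of $a\nu$ then gives the last assertion, by \eqref{basic}.

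In general, modulo a field vanishing on $\Gamma$, $-X$ is a finite sum of fields $\omega\partial_e$ in charts that flatten $\partial\Omega$ and $\Gamma$. Here $\omega\ge0$ is Lipschitz, and for $t>0$ translation by $te$ preserves the half-space and maps the Dirichlet part into itself. Put $u_t=u(\cdot+te)$ and test \eqref{Helm} with $\omega(u_t-u)/t\in H^1_D$. If $A$ is the inverse metric in the chart, then
$$2\re A\nabla u\cdot\nabla(\overline{u_t-u})\le A\nabla u_t\cdot\nabla\bar u_t-A\nabla u\cdot\nabla\bar u.$$
Move the translation onto the coefficients and let $t\to0$. The boundary term converges because $au$ belongs to $H^{1/2}(\partial\Omega)$ and is the limit there of $(1-\chi_0(d_\Gamma/L))au$. We get $\I(\omega\partial_e)\ge2\re\int_{\ON}\partial_\nu u\,\omega\partial_e\bar u$, and \eqref{rel} follows.
\end{proof}

\begin{lemma}\label{Layer}
For fixed $c,C_0>0$ one has $h\|\nabla^2u\|_{L^2(d_\Gamma>ch)}=O(1)$ and
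$$k\int_{\partial\Omega}|u|^2+\int_{d<C_0h}e(u)+h^2\int_{d<C_0h,\ d_\Gamma>ch}|\nabla^2u|^2+h\int_{\partial\Omega\cap\{d_\Gamma>ch\}}e(u)\longrightarrow0.$$
\end{lemma}

\begin{proof}
We may assume that $e(u)\,d\x$ converges weakly. The $C^1$ field $X=d\,\chi_0(d/\delta)\nabla d$ vanishes on $\partial\Omega$, so $\I(X)=0$. By \eqref{basic},
$$\limsup\int_{d<\delta/2}|\nabla d\cdot\nabla u|^2\le C\delta+C\limsup\int_{\delta/2\le d\le\delta}e(u),$$
and the right side tends to $0$ with $\delta$. For $t<\delta/2$,
$$\int_{d=t}|u|^2\le C\delta^{-1}\|u\|^2+C\|u\|\,\|\nabla d\cdot\nabla u\|_{L^2(d<\delta/2)}.$$
Thus $k\int_{d=t}|u|^2\to0$ uniformly for $0\le t\le2C_0h$. Caccioppoli's inequality gives $\int_{d<C_0h}e(u)\to0$, for every $C_0$. The other claims follow from $H^2$ and trace estimates on balls of radius comparable to $h$ which avoid $\Gamma$.
\end{proof}

Let $\tilde u=(1-\chi_0(d/h))u$, extended by zero. By Lemma \ref{Layer}, $\int_\Omega e(u-\tilde u)\to0$, $h\|\nabla^2(u-\tilde u)\|_{L^2(d_\Gamma>ch)}\to0$, and $(h^2\Delta+1)k\tilde u\to0$ in $L^2(\R^n)$. We use the standard properties of semiclassical measures \cite{GL,Zw}. The sequence $k\tilde u$ has a semiclassical measure $\mu$, which is a probability measure on $\{(\x,\zeta):\x\in\overline\Omega,\ |\zeta|=1\}$. It transforms as a measure on the cotangent bundle under changes of coordinates. Since $\|f\|\to0$, it is invariant over $\Omega$ under the Hamilton field $H=2\zeta\cdot\nabla_\x$. Put $\Sigma=\supp\mu$. By \eqref{basic},
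\begin{equation}\label{Imu}
\I(X)\to\int H(X\cdot\zeta)\,d\mu\qquad\text{for }X\in C^1(\overline\Omega;\R^n).
\end{equation}

\section{The interface term}

\subsection{Coordinates and a Morawetz estimate}

Near a point of $\Gamma$ we use $C^3$ coordinates $z=(x,y)\in\R^2\times\R^{n-2}$ in which
$$\Omega=\{x_2>0\},\qquad\OD=\{x_2=0,\ x_1>0\},\qquad(\partial_1,\partial_2)=(\tau,-\nu)\ \text{ on }\Gamma=\{x=0\}.$$
To obtain them, start from any $C^3$ flattening chart. Let $M_1(y)$, $M_2(y)$ be the $C^2$ coordinate vectors of $\tau$, $-\nu$, and compose with $(x,y)\mapsto(0,y)+\sum_jx_j\int M_j(y+x_jy')\varrho(y')\,dy'$, where $\varrho$ is a mollifier. Integration by parts in $y'$ shows that the first derivatives of this map are $C^2$.

Let $(r,\theta)$ be polar coordinates in $x$, let $\zeta=(\xi,\eta)$ be dual to $(x,y)$, and let $J$ be the volume density. The inverse metric is $C^2$ and has the form
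$$A(z)=\operatorname{diag}(I_2,A_0(y))+B(z),\qquad|B|+|\nabla_yB|\le Cr.$$
Define
$$\lambda(y,\eta)=1-A_0(y)\eta\cdot\eta,\qquad\beta(y,\eta)=-\nabla_xB^{yy}(0,y)\eta\cdot\eta\in\R^2,$$
and let $H_0$ be the Hamilton field of $A_0\eta\cdot\eta$. On $\{A\zeta\cdot\zeta=1\}$ we have
\begin{equation}\label{flow}
\begin{gathered}
|\xi|^2=\lambda+\beta\cdot x+O(r^2+r|\xi|),\qquad Hx=2\xi+O(r),\qquad H\xi=\beta+O(r+|\xi|),\\
H(y,\eta)=H_0(y,\eta)+O(r),\qquad H\lambda=O(r).
\end{gathered}
\end{equation}
If $n=2$, the variables $y,\eta$ are absent, $\lambda=1$, and Section 3.5 is not needed.

We shrink the chart when necessary, and $\vartheta_0$ denotes a cutoff equal to $1$ on the smaller chart. Let $w^\perp$ be the part of $w$ orthogonal to $\sin(\theta/2)$ in $L^2(0,\pi)$. If $w=0$ at $\theta=0$, expansion in the functions $\sin((j+\frac12)\theta)$ gives
\begin{equation}\label{Hardy}
\int_0^\pi\bigl(|\partial_\theta w|^2-\tfrac14|w|^2\bigr)d\theta\ge2\int_0^\pi|w^\perp|^2d\theta.
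\end{equation}
In particular $\|w/r\|\le2\|\nabla_xw\|$ on every set $\{r<L\}$. The next lemma uses a radial multiplier of Morawetz type \cite{Mo}.

\begin{lemma}\label{Mor}
Uniformly in $h$ and $L>0$,
$$\int_{r<L}|\nabla_xu|^2\le CL,\qquad\int_{r<L}|u|^2\le CL^3,\qquad\int r^{-3}|u^\perp|^2\le C,\qquad\int_{r<h}e(u)\le Ch.$$
\end{lemma}

\begin{proof}
Let $\phi=1-e^{-r/L}$, $\kappa=\phi'+\phi/r$ and $X=\vartheta_0^2\phi\,\partial_r$. This field is uniformly bounded, tangent to $\partial\Omega$ and zero on $\Gamma$. Hence $\I(X)=O(1)$ by Lemma \ref{Rel} and \eqref{basic}.

We have $|\nabla X|+\kappa+r|\kappa'|\le C/r$. In $\I(X)$, the products of $B$ with $\nabla X$ and the derivatives of $A$, $J$, $\vartheta_0$ therefore contribute $O(1)$. We rewrite the term $\vartheta_0^2\kappa(|\nabla u|^2-k^2|u|^2)$ by testing \eqref{Helm} with $\vartheta_0^2\kappa u$ and taking real parts, and we bound the remainders using $\|u/r\|\le C$. For $w=J^{1/2}\vartheta_0u$ this gives
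$$\int\Bigl(2\phi'|\partial_rw|^2+\frac{2\phi}{r^3}|\partial_\theta w|^2+\kappa'\re(\bar w\,\partial_rw)\Bigr)r\,dr\,d\theta\,dy\le C.$$
The function $\omega=\sqrt{r\phi'}$ satisfies $4\omega\omega''=(r\kappa')'-\phi/r^2$. After integration by parts in $r$, which is justified by $w/r\in L^2$, the left side equals
$$2\int\Bigl(|\partial_r(\omega w)|^2+\frac\phi{r^2}\bigl(|\partial_\theta w|^2-\tfrac14|w|^2\bigr)\Bigr)dr\,d\theta\,dy.$$
Both terms are non-negative after integration in $\theta$. Hardy's inequality for $\omega w$ gives $\int_{r<L}r^{-2}|w|^2dz\le CL$. The two terms then give $\int_{r<L}|\nabla_xw|^2dz\le CL$. This proves the first two bounds.

Letting $L\to0$ and using \eqref{Hardy} bounds $\int r^{-3}|w^\perp|^2dz$. The third bound follows since $J(z)=J(0,y)+O(r)$. The fourth follows from the second by Caccioppoli's inequality.
\end{proof}

Put
$$Z(w)=h^{-1}\int_{r<h}|\nabla_xw|^2dz.$$
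Since $Z(\vartheta_0u)$ is bounded, we may take a semiclassical measure in the variable $y$ alone. This is a finite measure $\rho\ge0$ such that
$$Z\bigl(q(z,hD_y)\vartheta_0u\bigr)\to\int|q(0,y,\eta)|^2d\rho\qquad(q\in C_c^\infty).$$

\subsection{Transport relations}

We recall some facts about an operator $Q$ with a $C_c^\infty$ symbol acting in the variables $y$, or $(x_1,y)$. They follow from Schur's test. The commutator of $Q$ with a Lipschitz function is $O(h)$, and its composition with one derivative in these variables is $O(1)$. Since $a$ is Lipschitz, we also have
\begin{equation}\label{Schur}
\int a|Qw|^2\le C\int(a+h)|w|^2,
\end{equation}
the integrals being taken in the variables on which $Q$ acts.

\begin{lemma}\label{Tr}
\begin{enumerate}
\item[(i)] One has $\int Hq\,d\mu=0$ for $q=q(z,\eta)\in C_c^1$, and also for $q=q(z,\xi_1,\eta)\in C_c^1$ supported in $\{r>0\}$.
\item[(ii)] There is a signed measure $\rho_1$, absolutely continuous with respect to $\rho$, such that
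\begin{equation}\label{force}
\int H(\xi_1q)\,d\mu=\int q(0,y,\eta)\,d\rho_1\qquad\text{for }q=q(z,\eta)\in C_c^1.
\end{equation}
It vanishes on $\{\lambda<0\}$ and is non-positive on $\{\lambda=0,\ \beta_1\le0\}$.
\end{enumerate}
\end{lemma}

\begin{proof}
By density we may take $q$ real and smooth. Let $Q$ be its quantization, composed on the right with a cutoff equal to $1$ near its spatial support.

(i) In the second case, split $q$ into pieces supported in $\{x_1>0\}$, $\{x_1<0\}$ or $\{x_2>0\}$, and choose the cutoffs accordingly. Then $Q$ and its adjoint $Q^*$ in $L^2(J\,dz)$ preserve $H^1_D$. Let $\mathfrak b(v,w)=\int(A\nabla v\cdot\nabla\bar w-k^2v\bar w)J\,dz$. By \eqref{Helm}, \eqref{basic}, \eqref{Schur} and Lemma \ref{Layer}, both $k\mathfrak b(Qu,u)$ and $k\mathfrak b(u,Q^*u)$ tend to $0$. With summation over $i,j$, their difference is
$$k\langle[A^{ij},Q]\partial_iu,\partial_ju\rangle+k\langle A^{ij}[\partial_i,Q]u,\partial_ju\rangle-k\langle A^{ij}\partial_iu,[\partial_j,Q^*]u\rangle,$$
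which tends to $-i\int Hq\,d\mu$.

(ii) As $\Sigma$ is compact, we may assume that $\eta$ stays in a fixed ball on $\supp q$. Put $v=Qu$ and $X=(1-\chi_0(r/h))\partial_1$. The polarized Rellich identity reads
\begin{multline*}
\int_\Omega fX\bar v+Xu\,(\Delta+k^2)\bar v+2(\nabla X)^s(\nabla u,\nabla\bar v)-\dv X\,(\nabla u\cdot\nabla\bar v-k^2u\bar v)\\
=\int_{\ON}\partial_\nu u\,X\bar v+Xu\,\partial_\nu\bar v.
\end{multline*}
For fixed $x_1<0$, the $L^2_y$ norm of $\partial_\nu v+ikav$ is at most $Ch\|e(u)^{1/2}\|_{L^2_y}$. So the right side tends to $0$, by \eqref{basic}, \eqref{Schur} and Lemmas \ref{Rel} and \ref{Layer}.

On the left, $(\Delta+k^2)v=ik(Hq)(z,hD)u+o(1)$ in $L^2(r>h/2)$. In the terms where $\chi_0(r/h)$ is not differentiated, Lemma \ref{Layer} lets us replace $u$ by $\tilde u$. These terms tend to $\int(\xi_1Hq+qH\xi_1)\,d\mu$. The other terms are bounded by
$$Ch^{-1}\int_{r<h}e(u)^{1/2}e(v)^{1/2}\le CZ(v)^{1/2}+o(1),$$
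with $C$ independent of $q$. Here we used Lemma \ref{Mor}, \eqref{Hardy} and the bound on the $y$-frequencies of $v$. Thus $|\int H(\xi_1q)\,d\mu|\le C\|q|_{x=0}\|_{L^2(\rho)}$, and the Riesz theorem gives \eqref{force}.

Since $\lambda\ge0$ on $\Sigma\cap\{x=0\}$, $\rho_1$ vanishes on $\{\lambda<0\}$. Finally, take $q=q_0(y,\eta)\chi_0(r/\delta)\chi_0(\lambda/\delta)$. By \eqref{flow}, $|\xi|\le C\sqrt\delta$ on $\Sigma\cap\supp q$, and there $|\xi_1Hq|\le C\sqrt\delta+C\mathbf 1_{\{\delta/2\le r\le\delta\}}$. Letting $\delta\to0$ gives
$$\int_{\lambda=0}q_0\,d\rho_1=\int_{x=0,\ \lambda=0}q_0\beta_1\,d\mu.\qedhere$$
\end{proof}

Part (i) yields curves in the support of $\mu$, by the regularization argument behind the superposition principle \cite[Chapter 8]{AGS}.

\begin{lemma}\label{Path}
Let either $\pi(z,\zeta)=(z,\eta)$, with $\mathcal O$ the whole chart in these variables, or $\pi(z,\zeta)=(z,\xi_1,\eta)$, with $\mathcal O=\{r>0\}$. Each point of $\pi(\Sigma)\cap\mathcal O$ lies on a Lipschitz curve $w(t)\in\pi(\Sigma)$ such that, for almost every $t$,
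$$\dot w(t)\in\operatorname{conv}\{H\pi(z,\zeta):(z,\zeta)\in\Sigma,\ \pi(z,\zeta)=w(t)\}.$$
The curve can be continued in both directions while it stays in a compact subset of $\mathcal O$.
\end{lemma}

We call these curves \emph{paths} of the first and second kind, respectively.

\begin{proof}
Let $n_\varepsilon$ and $j_\varepsilon$ be mollifications of $\pi_*\mu$ and $\pi_*((H\pi)\mu)$. On compact subsets of $\mathcal O$, $\dv j_\varepsilon=0$ and $|j_\varepsilon|\le Cn_\varepsilon$. The local flow of $j_\varepsilon/n_\varepsilon$ on $\{n_\varepsilon>0\}$ preserves the measure $n_\varepsilon\,dw$. Since $j_\varepsilon\cdot\nabla\log n_\varepsilon$ is bounded, $\log n_\varepsilon$ has finite variation in bounded time along almost every trajectory. Such a trajectory does not reach $\{n_\varepsilon=0\}$.

These trajectories stay within $\varepsilon$ of $\pi(\Sigma)$, and their velocities are averages of values of $H\pi$ over points within $\varepsilon$. Start them near the given point and let $\varepsilon\to0$. Ascoli's theorem gives a limit curve. It satisfies the inclusion, whose right side is compact, convex and upper semicontinuous in $w$.
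\end{proof}

\subsection{A bi-dimensional model}

Let $\Dc_R=\{x_2>0,\ r<R\}$. For $b>0$ let $S_b=\{x_2>0,\ x_1+bx_2>0\}$, and let $\varpi_b$ equal $1$ on $S_b$ and $(1+r)^{-3}$ elsewhere. We consider functions $U\in H^1(\Dc_R)$, zero at $\theta=0$, such that
\begin{equation}\label{model}
\int_{\Dc_R}\nabla U\cdot\nabla\bar w-\Vc U\bar w=\int_{\Dc_R}F_0\bar w+F_1\cdot\nabla\bar w+\int_{-R}^0F_2\,\bar w(x_1,0)\,dx_1
\end{equation}
for all $w\in H^1(\Dc_R)$ vanishing at $\theta=0$ and at $r=R$. The size of the right side is measured by
$$\Nc_R^2=\int_{\Dc_R}\bigl(|F_0|^2+r^{-2}|F_1|^2\bigr)+\int_{-R}^0|F_2|^2\frac{dx_1}{|x_1|}.$$
We shall use the following theorem of Bonnet-Ben Dhia, Fliss, Hazard and Tonnoir \cite{BFHT}: \emph{if $c>0$, a square-integrable solution of $\Delta U+cU=0$ in a plane sector of opening greater than $\pi$ is zero.} No boundary condition is imposed in this statement.

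\begin{lemma}\label{Mod}
\begin{enumerate}
\item[(i)] Let $\Vc$ range over a compact set of real affine functions, each of which either is a non-zero constant or has $\partial_1\Vc>0$. Given $b,\varepsilon>0$ and $R_0\ge1$, there is $R\ge R_0$ such that \eqref{model} implies
$$\int_{\Dc_{R_0}}|U|^2+\sup_{t\le1}\frac1t\int_{\Dc_t}|\nabla U|^2\le\varepsilon\int_{\Dc_R}\varpi_b|U|^2+R\,\Nc_R^2.$$
\item[(ii)] Let $\chi_1\in C_c^\infty(\R)$ be non-zero and let $\varepsilon>0$. Suppose that $U$ is defined on the half-plane, vanishes at $\theta=0$, and solves \eqref{model} in $\Dc_2$ with a constant $\Vc\le1$. Then, with $C_\varepsilon$ independent of $U$ and $\Vc$,
$$\int_{\Dc_1}|\nabla U|^2\le\varepsilon\int\frac{|U|^2+|\nabla U|^2}{(1+r)^4}+C_\varepsilon\bigl(\|\chi_1(D_1)U(\cdot,0)\|^2+\Nc_2^2\bigr).$$
\end{enumerate}
\end{lemma}

\begin{proof}
(i) First let $\Vc=0$. In $\Dc_t$, let $U_0$ be the harmonic function equal to $U$ at $r=t$ and satisfying the homogeneous mixed conditions. Then $\|\nabla U_0\|\le\|\nabla U\|$ and $\|\nabla(U-U_0)\|\le Ct\Nc_1$ on $\Dc_t$. Expansion in $r^{j+1/2}\sin((j+\frac12)\theta)$ shows that $\Dc_{t/2}$ carries at most half of the energy of $U_0$. So $\Phi(t)=t^{-1/2}\|\nabla U\|_{L^2(\Dc_t)}$ satisfies $\Phi(t/2)\le\Phi(t)+Ct^{1/2}\Nc_1$. Iterating, and including $\Vc U$ in $F_0$ in general, we get
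\begin{equation}\label{tip}
\sup_{t\le1}\Phi(t)\le C\bigl(\|U\|_{H^1(\Dc_1)}+\Nc_1\bigr).
\end{equation}

If (i) fails, there is a sequence with $R\to\infty$, left side equal to $1$, $\Nc_R\to0$ and $\int_{\Dc_R}\varpi_b|U|^2\le1/\varepsilon$. By Caccioppoli's inequality, a subsequence converges in $L^2$ on bounded sets to a solution $U_\infty$ of the homogeneous problem in the half-plane, with $\int\varpi_b|U_\infty|^2<\infty$. We claim that $U_\infty=0$. There are three cases for the limit potential.
\begin{itemize}
\item If $\Vc$ is a positive constant, odd reflection across $\theta=0$ gives an $L^2$ solution in a sector of opening greater than $\pi$. We apply \cite{BFHT} and analyticity.
\item If $\Vc$ is a negative constant, we test the equation with $e^{-2cr}U_\infty$, where $0<c<|\Vc|^{1/2}$.
\item If $\Vc=\Vc_0+\beta\cdot x$ with $\beta_1>0$, we separate variables as for Stark operators \cite{AH}. The operator $-\partial_2^2-\beta_2x_2$ is essentially self-adjoint on the functions of $C_c^\infty([0,\infty))$ that vanish at $0$. In its spectral representation, almost every component of $U_\infty$ is an $L^2(0,\infty)$ solution of an Airy equation $w''+(c+\beta_1x_1)w=0$. Non-zero solutions oscillate with amplitude of order $x_1^{-1/4}$ and are not in $L^2$. So $U_\infty=0$ for $x_1>0$, and everywhere by analyticity.
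\end{itemize}
Caccioppoli's inequality now gives $U\to0$ in $H^1$ on bounded sets. By \eqref{tip}, this contradicts the normalization.

(ii) Argue in the same way, with $\int_{\Dc_1}|\nabla U|^2=1$. The trace of $U_\infty$ is a tempered distribution supported in a half-line. Its Fourier transform is therefore the boundary value of a holomorphic function, and it vanishes on an interval. Hence the trace is zero. If $\Vc$ stays bounded, $U_\infty$ has zero Cauchy data on $(-2,0)$ and vanishes in $\Dc_2$. If $\Vc\to-\infty$, division of \eqref{model} by $\Vc$ gives the same conclusion. Caccioppoli's inequality is uniform for $\Vc\le1$ and gives the contradiction.
\end{proof}

We now reduce \eqref{Helm} to this model. Extend $A_0$ to a uniformly elliptic matrix on $\R^{n-2}$, bounded in $C^2$, and let
$$\Lambda=k^2+\dv_y(A_0\nabla_y),$$
a self-adjoint operator on $L^2(\R^{n-2})$. Fix $(y_0,\eta_0)$ and a small $\delta_0>0$, and put $\beta^0=\beta(y_0,\eta_0)$. Let $q=\vartheta(y)\chi(\eta)$, where $\vartheta$ and $\chi$ are real cutoffs supported within $\delta_0$ of $y_0$ and $\eta_0$. Put
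$$v=Qu=\chi(hD_y)(\vartheta u).$$
We regard $v$ as a function of $x$ with values in $L^2_y$, and $|v|$ denotes its norm in that space. In the rest of Section 3, a subscript $q$ marks constants that may depend on $q$ and $\delta_0$.

Let $\tilde B(x,y)=B(x,\tilde y(y))$ and $\Theta=\tilde\eta(hD_y)$, where
$$\tilde y(y)=y_0+\chi_0\Bigl(\frac{|y-y_0|}{2\delta_0}\Bigr)(y-y_0)$$
and $\tilde\eta$ is defined in the same way from $\eta_0$. Then $\tilde B=B$ on $\supp\vartheta$, and $\nabla_yv=ik\Theta v$. The bounded self-adjoint operators $W(x)=-k^2\Theta\cdot\tilde B^{yy}\Theta$ satisfy
\begin{equation}\label{W}
W(0)=0,\qquad\|\nabla_xW-k^2\beta^0\|\le Ck^2(\delta_0+r).
\end{equation}

Testing \eqref{Helm} with $J^{-1}\vartheta\chi(hD_y)w$ shows that $v$ solves \eqref{model} with $\Vc=\Lambda+W$. The sources are
$$F_0=Q\dv_y(B^{yx}\nabla_xu)+O_{L^2}(1),\qquad F_1=-Q(B\nabla u)_x,\qquad|F_2|\le C_q|kau|.$$
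The $O_{L^2}(1)$ term collects first order terms and commutators. Since $a\le C|x_1|$ and $\|Q\dv_y\|\le C_qk$, Lemma \ref{Mor} and \eqref{basic} give $\Nc_L^2\le C_q(1+k^2L^3)$.

Let $h\le\ell\le h^{2/3}$, let $\Psi$ be a function of $\Lambda$ with $\|\Psi\|\le1$, and put
\begin{equation}\label{scale}
U(x)=\ell^{-1/2}(\Psi v)(\ell x),\qquad\gamma=k^2\ell^3.
\end{equation}
Then $\int|U|^2=\gamma^{-1}\|k\Psi v\|^2$, and $Z(\Psi v)=t^{-1}\int_{\Dc_t}|\nabla U|^2$ for $t=h/\ell$. Move $Wv$, or $(W-k^2\beta^0\cdot x)v$, into $F_0$. For fixed $R$ and small $h$, $U$ then solves \eqref{model} with either of the following choices:
\begin{align}
\Vc&=\ell^2\Lambda,&\Nc_R^2&\le C_{q,R}\,\ell+CR^2\gamma\|kv\|^2,\label{src1}\\
\Vc&=\ell^2\Lambda+\gamma\beta^0\cdot x,&\Nc_R^2&\le C_{q,R}\,\ell+CR^2\delta_0^2\gamma\|kv\|^2.\label{src2}
\end{align}
In a spectral representation of $\Lambda$, these are families of scalar problems. We apply Lemma \ref{Mod} to almost every member and integrate.

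\subsection{Frequencies transversal to the interface}

Let $\Sigma^\circ$ be the closure of $\Sigma\cap\{x_2>0\}$.

\begin{proposition}\label{Hyp}
Suppose that $\lambda(y_0,\eta_0)=(\xi_1^0)^2+(\xi_2^0)^2$ with $\xi_2^0>0$, and that neither of the points $(0,y_0;\xi_1^0,\pm\xi_2^0,\eta_0)$ lies in $\Sigma^\circ$. Then $\rho=0$ near $(y_0,\eta_0)$.
\end{proposition}

\begin{proof}
Take $\delta_0$ small, $q(y_0,\eta_0)=1$, and $\chi_1\neq0$ supported within $\delta_0$ of $\xi_1^0$. For $0<x_2<\delta_0$ put $w=\chi_1(hD_1)(\chi_0(x_1/\delta_0)v)$. Let $\hat A$ be Lipschitz, equal to $A$ on the support of the spatial cutoffs, and everywhere within $C\delta_0$ of $A(0,y_0)$.

Write \eqref{Helm} in non-divergence form, divide by $A^{22}$, and commute with the cutoffs. Every second derivative other than $\partial_2^2$ contains a derivative in $(x_1,y)$, so the commutators are bounded in $L^2$. Hence $w\in H^2$ and $\hat A^{ij}\partial_i\partial_jw+k^2w=F$ with $\|F\|=O(1)$. The quantity
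$$\mathcal Q(x_2)=\int\Bigl(\hat A^{22}|\partial_2w|^2+k^2|w|^2-\sum_{i,j\ne2}\hat A^{ij}\partial_iw\,\partial_j\bar w\Bigr)dx_1\,dy$$
is comparable to $\|\partial_2w\|^2+k^2\|w\|^2$ on each slice, by the frequency localization and $\xi_2^0>0$. Multiplying the equation by $\partial_2\bar w$ gives $|\mathcal Q'|\le C_q\mathcal Q+C_q\mathcal Q^{1/2}\|F(x_2)\|$. So $\mathcal Q^{1/2}$ is bounded in $H^1(0,\delta_0)$, hence equicontinuous. The hypothesis gives $\int_\delta^{\delta_0}\mathcal Q\to0$ for every $\delta>0$. Therefore $k\|w|_{x_2=0}\|\to0$.

Now let $U(x)=h^{-1/2}(\chi_0(r/\delta_0)v)(hx)$. We have just shown that $\|\chi_1(D_1)U(\cdot,0)\|\to0$. By \eqref{src1} with $\ell=h$, $\Nc_2\to0$. By Lemma \ref{Mor}, $\int(1+r)^{-4}(|U|^2+|\nabla U|^2)\le C_q$. Lemma \ref{Mod}(ii) gives $Z(v)\to0$, that is, $\int q^2d\rho=0$.
\end{proof}

\subsection{Frequencies tangent to the interface}

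Here $\lambda(y_0,\eta_0)=0$ and $\beta_1^0>0$. We split $v$ according to the size of $\Lambda$, and we treat each piece with a multiplier that vanishes near $\ON$.

Fix $\psi\in C_c^\infty((\frac12,2))$ with $\sum_{j\in\mathbb Z}\psi(2^j\cdot)^2=1$ on $(0,\infty)$. For $s\ge h^{2/3}$ and either sign, put
$$\Psi=\psi(\pm h^2\Lambda/s),\qquad V=\Psi v,\qquad\ell=h/\sqrt s,$$
and define $U$ and $\gamma$ by \eqref{scale}. Note that $\gamma=\ell/s\le1$.

\begin{lemma}\label{Sec}
There are $b,c,C>0$ and $R_0\ge1$, independent of $h$, $s$, $q$, $K$ and of small $\delta_0$, with the following property. If $K\ge3$, $Ks\le c$ and $1\le R\le c/\gamma$, then
$$\int_{\Dc_R}\varpi_b|U|^2\le C\Bigl(\int r^{-3}|V^\perp|^2+\int_{\Dc_{R_0}}|U|^2+R\,\Ec\Bigr),\qquad\Ec=\Bigl(\frac1{\log K}+\gamma^2\Bigr)\|kV\|^2+C_{q,K}\sqrt s.$$
\end{lemma}

\begin{proof}
In this proof $\nabla=\nabla_x$.

\emph{Step 1: an equation for $V$.} Let $G=ik(\tilde B^{xy}\Theta+\Theta\tilde B^{yx})$. This is a pair of skew-adjoint operators with $\|G\|\le Ckr$ and $\|\nabla G\|\le Ck$. Put
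$$\Lc=\dv_x\bigl((I+\tilde B^{xx})\nabla\bigr)+G\cdot\nabla+\Lambda+W.$$
Commuting $Q$ with \eqref{Helm} and using the $H^2$ bound of Lemma \ref{Layer} gives $\|\Lc v\|_{L^2(r>h)}\le C_q$.

Let $\mathcal R=(2-h^2\Lambda)^{-1}$. From $[\mathcal R,Y]=\mathcal R[h^2\Lambda,Y]\mathcal R$ we get $\|[\mathcal R,\tilde B]\|\le C_qhr$ and $\|[\mathcal R,\Theta]\|\le C_qh$. Moreover $\Psi=\int e^{it\mathcal R}\phi(t)\,dt$ with $\int|t\phi(t)|\,dt\le C/s$. Hence
$$\|[\Psi,\tilde B]\|\le C_qhr/s,\qquad\|[\Psi,\Theta]\|\le C_qh/s.$$
The terms of $\Lc v$ in which $\tilde B^{xx}$ is differentiated are bounded in $L^2$. We conclude that
\begin{equation}\label{LV}
\|\Lc V\|_{L^2(h<r<4Ks)}\le C_{q,K}.
\end{equation}

\emph{Step 2: local energy bounds.} Let $\ell\le t\le Ks$. Consider an annular sector $\mathcal A=S_{b'}\cap\{t<r<2t\}$ and a larger one $\mathcal A'=S_{3b'/2}\cap\{t/2<r<4t\}$. Pair $\Lc V$ with $\omega^2V$, where $\omega$ is a cutoff between them. Since $|\Lambda|\le2k^2s$ on the range of $\Psi$ and $t^{-2}\le k^2s$, we obtain
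$$\int_{\mathcal A}|\nabla V|^2\le Ck^2(s+t)\int_{\mathcal A'}|V|^2+C\ell^2\int_{\mathcal A'}|\Lc V|^2.$$
Summing over dyadic $t$ and using \eqref{LV} and $\ell\le s$ gives
\begin{equation}\label{Cacc}
\int_{S_1\cap\{\ell<r<Ks\}}\Bigl(|\nabla V|^2+\frac{|V|^2}{r^2}\Bigr)\le C_{q,K}\,s,\qquad\int_{S_1\cap\{s<r<Ks\}}\frac{|\nabla V|^2}r\le C\|kV\|^2+C_{q,K}\,s.
\end{equation}
On the range of $\Psi$ we also have $\pm\Lambda\ge\frac12\ell^{-2}$. If $t\le cs$ with $c$ small, then $\|W\|\le\frac14\ell^{-2}$ and $\|G\|\le C/\ell$ on $\mathcal A'$. The same pairing then gives the reverse bound
\begin{equation}\label{rev}
\ell^{-2}\int_{\mathcal A}|V|^2\le C\int_{\mathcal A'}|\nabla V|^2+C_{q,K}\,\ell^2.
\end{equation}

\emph{Step 3: a multiplier in a sector.} Choose $0<b\le\frac14$ with $8b|\beta_2^0|\le\beta_1^0$. We claim that, for $b'\in\{b,2b\}$ and $1\le L\le c/\gamma$,
\begin{equation}\label{star}
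\frac1L\int_{S_{b'}\cap\{L<r<2L\}}|U|^2\le C\int_{S_{2b'}\cap\{r>cL\}}\frac{|U|^2}{(1+r)^3}+C\Ec.
\end{equation}
This is trivial for bounded $L$, so let $L$ be large.

Put $l_1=x_1+2b'x_2$ and $l_2=x_1+\frac52b'x_2$. Choose $c_1>0$ with $l_1>2c_1$ on $\overline{S_{3b'/2}}\cap\{r\ge\frac12\}$, and set
$$w_j=(l_1-jc_1)_+/l_2,\qquad\Phi=l_2\,(w_1^5+w_2^5).$$
On the half-plane, $\Phi$ is $C^4$, vanishes outside $S_{2b'}\cap\{r>c\}$, and satisfies $|\nabla^j\Phi|\le Cr^{1-j}$ for $j\le4$. Moreover
$$\nabla\Phi=\sum_jw_j^4\bigl(5-4w_j,\ 10b'(1-w_j)\bigr),\qquad\nabla^2\Phi=\frac{20}{l_2}\sum_jw_j^3(\nabla l_1-w_j\nabla l_2)^{\otimes2}.$$
Thus $0\le\partial_2\Phi\le4b\,\partial_1\Phi$ and $\nabla^2\Phi\ge0$. The Hessian is positive definite where $l_1>2c_1$, because $w_1>w_2>0$ there.

Let
$$X=\chi_0\Bigl(\frac{\log_+(r/s)}{\log K}\Bigr)(\nabla\Phi)\Bigl(\frac x{L\ell}\Bigr),\qquad\mathcal MV=2XV+(\dv X)V.$$
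The field $X$ vanishes outside $S_1\cap\{\ell<r<Ks\}$, and $|\nabla^jX|\le Cr^{-j}$ for $j\le3$. Since $V=0$ at $\theta=0$, integration by parts gives
\begin{multline*}
-\re\int\langle\Lc V,\mathcal MV\rangle=\int2(\nabla X)^s(\nabla V,\nabla\bar V)-\tfrac12(\Delta\dv X)|V|^2+\langle(XW)V,V\rangle\\
+\int_{\theta=0}X_2\langle(1+\tilde B^{22})\partial_2V,\partial_2V\rangle+O\Bigl(\int_{\supp X}|\nabla V|\bigl(|\nabla V|+k|V|\bigr)\Bigr).
\end{multline*}
For the term containing $G$ we used skew-adjointness, in the form
$$2\re\langle G_i\partial_iV,\partial_jV\rangle=\partial_i\re\langle G_iV,\partial_jV\rangle-\partial_j\re\langle G_iV,\partial_iV\rangle+O(k|V||\nabla V|).$$
The boundary term is non-negative. By \eqref{W} and the choice of $b$, $XW\ge0$ when $\delta_0$ and $Ks$ are small. The left side and the remainder are at most $C_{q,K}\sqrt s$, by \eqref{LV} and \eqref{Cacc}. The derivative of the logarithmic cutoff contributes $O(1/(r\log K))$ to $\nabla X$ on $\{s<r<Ks\}$, and by \eqref{Cacc} this costs at most $C\Ec$. What remains is
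$$\frac1{L\ell}\int_{\mathcal A'}|\nabla V|^2\le C\int_{\supp X}r^{-3}|V|^2+C\Ec,$$
where $\mathcal A'$ is taken at $t=L\ell$. Now \eqref{rev} and rescaling give \eqref{star}.

\emph{Step 4: iteration.} Let $T=\int(1+r)^{-3}|U|^2$. The region $r\ge c/\gamma$ contributes at most $C\gamma^2\|kV\|^2\le C\Ec$ to $T$. Summing \eqref{star} with $b'=2b$ over dyadic radii therefore gives
\begin{equation}\label{tail}
\int_{S_{2b}\cap\{r>L\}}(1+r)^{-3}|U|^2\le C(L^{-2}T+\Ec)\qquad(L>0).
\end{equation}
Insert this in \eqref{star} with $b'=b$. We get $\int_{S_b\cap\{L<r<2L\}}|U|^2\le C(T/L+L\Ec)$, and hence
$$\int_{\Dc_R}\varpi_b|U|^2\le C(T+R\Ec).$$
Finally, $\int_0^\pi|U|^2d\theta\le C\int_0^\pi|U^\perp|^2d\theta+C\int_0^{\pi/2}|U|^2d\theta$. With \eqref{tail} this yields
$$T\le\int_{\Dc_{R_0}}|U|^2+C\int r^{-3}|V^\perp|^2+CR_0^{-2}T+C\Ec.$$
We choose $R_0$ so that $CR_0^{-2}\le\frac12$.
\end{proof}

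\begin{proposition}\label{Gl}
One has $\rho(\{\lambda=0,\ \beta_1>0\})=0$. Consequently $\rho_1\le0$ on $\{\lambda\le0\}$.
\end{proposition}

\begin{proof}
By Lemma \ref{Mor} there is a finite measure $\rho_2$, defined in the same way as $\rho$, such that for all $q$ as above
$$\|kv\|^2+\int r^{-3}|v^\perp|^2\to\int q^2d\rho_2.$$
Fix $(y_0,\eta_0)$ in $\{\lambda=0,\ \beta_1>0\}$ and a small $\varepsilon>0$. We shall find $\delta_0$ such that, for every $q=\vartheta\chi$ supported as above,
\begin{equation}\label{goal}
\int_{\lambda=0}q^2d\rho\le C\varepsilon\int q^2d\rho_2,
\end{equation}
with $C$ independent of $\varepsilon$ and $q$. Such functions $q^2$ approximate indicator functions of boxes. So for any $\varepsilon'>0$ we will have $\rho\le\varepsilon'\rho_2$ locally, hence globally, on $\{\lambda=0,\ \beta_1>0\}$. This gives the first claim, and the second follows from Lemma \ref{Tr}(ii).

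Let $\Pi_\delta$ be the spectral projection on $\{|h^2\Lambda|\le\delta\}$. Let $Q'$ have a symbol with values in $[0,1]$, equal to $1$ on $\{\lambda=0\}\cap\supp q$ and supported in $\{|\lambda|\le\delta'\}$. Then $\|Q'h^2\Lambda\|\le C\delta'+o(1)$, so $\|Q'(1-\Pi_\delta)\|\le C\delta'/\delta+o(1)$. Compute the limit of $Z(Q'v)$ and let $\delta'\to0$. For each $\delta>0$ we get
\begin{equation}\label{proj}
\int_{\lambda=0}q^2d\rho\le C\limsup Z(\Pi_\delta v).
\end{equation}
For $M\ge2$ put $v_*=\Pi_{Mh^{2/3}}v$. By the spectral theorem, $Z(\Pi_\delta v)\le Z(v_*)+\sum Z(V)$. The sum runs over both signs and all dyadic $s$ with $\frac12Mh^{2/3}\le s\le2\delta$.

For each $V$, apply Lemma \ref{Mod}(i) with \eqref{src1}. The potentials are constants in $\pm[\frac12,2]$, and $b,R_0$ come from Lemma \ref{Sec}. This fixes $R$. If $M$ is large and $K\delta$ is small, Lemma \ref{Sec} applies, and the term $C\varepsilon\int_{\Dc_{R_0}}|U|^2$ is absorbed by the left side. Since $\sum\gamma\le CM^{-3/2}$ and $\sum\sqrt s\le C\sqrt\delta$, we obtain
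$$\sum Z(V)\le C\varepsilon\int r^{-3}|v^\perp|^2+C_R\Bigl(\frac1{\log K}+M^{-3/2}\Bigr)\|kv\|^2+C_{q,K,R}\sqrt\delta.$$
Fix $K$ and $M$ so that the coefficient of $\|kv\|^2$ is at most $\varepsilon$.

For $v_*$, take $\ell=h^{2/3}$, so that $\gamma=1$. Apply Lemma \ref{Mod}(i) with \eqref{src2}, the potentials being $\Vc_0+\beta^0\cdot x$ with $|\Vc_0|\le M$. With a radius $R'$ independent of $\delta_0$ and $q$, this gives
$$Z(v_*)\le(\varepsilon+CR'^3\delta_0^2)\|kv\|^2+o(1).$$
Now fix $\delta_0$ with $CR'^3\delta_0^2\le\varepsilon$. For given $q$, let $h\to0$ and then $\delta\to0$ in \eqref{proj}. This proves \eqref{goal}.
\end{proof}

\section{Linear and quasi-linear stabilization}

The gradient structure has not been used so far. Let $\Sigma_0\subset\overline\Omega$ be the projection of $\Sigma$.

\begin{proposition}\label{Top}
Let $P\in\Gamma$. Suppose that $\m=\nabla\varphi$ near $P$ and that $\varphi\le\varphi(P)$ on $\Sigma_0$. Then $\lim\I(\vartheta\partial_1)\le0$ for every smooth $\vartheta\ge0$ supported in a small enough neighborhood of $P$.
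\end{proposition}

\begin{proof}
Let $l(\x)=\m(P)\cdot(\x-P)$. By \eqref{M}, $\nabla^2\varphi\ge c_0$ near $P$. For $\x\in\overline\Omega$ near $P$, the segment $[P,\x]$ lies in $\Omega$ after a translation by $-C|\x-P|^2\nu(P)$. Taylor's formula on the translated segment gives $\varphi(\x)\ge\varphi(P)+l(\x)+\frac{c_0}2|\x-P|^2-C|\x-P|^3$. Hence
\begin{equation}\label{conv}
l(\x)\le-\tfrac{c_0}4|\x-P|^2\qquad\text{for }\x\in\Sigma_0\text{ near }P.
\end{equation}

Write $P=(0,y_0)$. By \eqref{Imu}, \eqref{force} and compactness, it suffices to show that $\rho_1\le0$ near each $(y_0,\eta_0)$ with $\lambda_0=\lambda(y_0,\eta_0)\ge0$. Consider $\m(P)\cdot\zeta$ on the set $\mathcal C=\{\zeta=(\xi,\eta_0):|\xi|^2=\lambda_0\}$, which is a circle or a point. It does not depend on $\xi_2$, because $\m\cdot\nu=0$ on $\Gamma$.

We shall use the following consequence of the invariance of $\mu$ over $\Omega$. If a boundary point with $\xi_2>0$ lies in $\Sigma^\circ$, its forward ray lies in $\Sigma$ until it meets $\partial\Omega$ again. The same holds for the backward ray when $\xi_2<0$.

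\emph{Case 1: $\m(P)\cdot\zeta$ does not vanish on $\mathcal C$.} It then has a fixed sign. Along a path of the first kind through $(P,\eta_0)$, $l$ would increase in one time direction, against \eqref{conv}. By Lemma \ref{Path}, $(P,\eta_0)\notin\pi(\Sigma)$. So $\rho_1=0$ near $(y_0,\eta_0)$ by \eqref{force}.

\emph{Case 2: $\lambda_0>0$ and $\m(P)\cdot\zeta$ vanishes somewhere on $\mathcal C$.} We can choose $\zeta_\pm=(\xi_1,\pm\xi_2,\eta_0)\in\mathcal C$ with $\xi_2>0$ and $|\m(P)\cdot\zeta_\pm|/\xi_2$ as small as we wish. Indeed, either a zero has $\xi_2\neq0$, or $\m(P)\cdot\zeta=O(\xi_2^2)$ near it. The segments $P\pm t\zeta_\pm$, $0<t\le c\xi_2$, lie in $\Omega$, and their end points violate the inequality in \eqref{conv}. Hence $(P,\zeta_\pm)\notin\Sigma^\circ$, and Proposition \ref{Hyp} applies.

\emph{Case 3: $\lambda_0=0$ and $\m(P)\cdot\zeta_0=0$, where $\zeta_0=(0,\eta_0)$.} By Propositions \ref{Hyp} and \ref{Gl}, it suffices to show that $(0,y;0,\pm\sqrt\lambda,\eta)\notin\Sigma^\circ$ for $(y,\eta)$ near $(y_0,\eta_0)$ with $\lambda>0$. Suppose instead that points of $\Sigma^\circ$ of this form, with $\lambda=\lambda_j$, converge to $(P,\zeta_0)$. We assume that the sign is $+$; the other sign is handled with negative times.

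Let $y^0(t)$ be the position along the $H_0$-trajectory of $(y_0,\eta_0)$. We claim that $\Sigma_0$ contains a curve with
\begin{equation}\label{curve}
x_1=\beta_1^0t^2+O(t^3),\qquad x_2=O(t^2),\qquad y=y^0(t)+O(t^3)\qquad(0\le t\le t_0).
\end{equation}
By \eqref{flow}, the straight line $P+2t\zeta_0$ has these expansions, and $l=0$ on it. Since $\partial_2l(P)=0$, the claim gives $l=O(t^3)$ on the curve, while $|\x-P|\sim2t$. This contradicts \eqref{conv}.

To prove the claim, consider a ray or a path which starts at $x=0$, and put $r^*(t)=\max_{[0,t]}r$. By \eqref{flow}, $|\lambda(t)-\lambda(0)|\le Ctr^*$ and $|\dot x|\le C\sqrt{\lambda(0)+r^*}$. Hence
\begin{equation}\label{rstar}
r^*(t)\le Ct\bigl(\sqrt{\lambda(0)}+t\bigr).
\end{equation}
By Gronwall's lemma, $(y,\eta)$ follows the $H_0$-flow up to $O(tr^*)$. There are three possibilities.
\begin{itemize}
\item \emph{$\beta_2^0>0$.} At $(P,\zeta_0)$ we have $H^2x_2=2\beta_2^0>0$. So the rays from our points stay in $\Omega$ for a time independent of $j$. Their limit, the straight line, lies in $\Sigma_0$.
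\item \emph{$\beta_1^0\ne0$.} Follow each ray for a short time and continue it by a path of the second kind. While $r>0$, \eqref{flow} and \eqref{rstar} give $\dot\xi_1=\beta_1^0+O(t+\varepsilon_j)$, where $\varepsilon_j\to0$. As $\xi_1(0)=0$, we get $x_1=t^2(\beta_1^0+O(t+\varepsilon_j))$. So the path cannot return to $r=0$ before a time $t_0$ independent of $j$. A limit of these paths satisfies \eqref{curve}.
\item \emph{$\beta_1^0=0$ and $\beta_2^0\le0$.} Since $(P,\zeta_0)\in\Sigma$, a path of the first kind starts at $(P,\eta_0)$. Along it $\lambda+\beta\cdot x\le Ctr^*$, so $|\dot x|\le C\sqrt{tr^*}$ by \eqref{flow}. Thus $r^*\le Ct^3$, and \eqref{curve} holds.\qedhere
\end{itemize}
\end{proof}

\begin{proof}[Proof of Proposition \ref{Res}]
Let $\varphi$ be as in \eqref{P} and put $\varphi_*=\max_{\Sigma_0}\varphi$. We choose a weight $\chi\in C^1(\overline\Omega)$ and a $C^1$ field $Y$ tangent to $\partial\Omega$ such that
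\begin{equation}\label{choice}
\chi\ge0,\qquad\int\chi\,d\mu>0,\qquad\lim\I(Y)\le0,\qquad Y\cdot\tau\ge\chi\,\m\cdot\tau\ \text{ on }\Gamma.
\end{equation}
If $\varphi_*\le0$, take $\chi=1$. By \eqref{P}, $Y$ can be chosen with support in $\{\varphi>0\}$, where $\mu=0$.

If $\varphi_*>0$, Proposition \ref{Top} applies at every point of the compact set $\Gamma\cap\{\varphi\ge\varphi_*\}$. A finite sum $Y_0$ of the fields $\vartheta\partial_1$ that it provides has $Y_0\cdot\tau\ge0$ on $\Gamma$, and $Y_0\cdot\tau>0$ on $\Gamma\cap\{\varphi\ge\varphi_*-\delta\}$ for some $\delta\in(0,\varphi_*)$. Take $\chi=(\varphi-\varphi_*+\delta)_+^2$, and let $Y$ be a large multiple of $Y_0$.

Lemma \ref{Rel} applies to $\chi\m-Y$. With \eqref{S1} and \eqref{basic} it gives
$$\I(\chi\m-Y)\le C\int_{\ON}a\bigl(k|u||\nabla u|+k^2|u|^2\bigr)\to0.$$
Hence $\limsup\I(\chi\m)\le0$.

On the other hand, in both cases $\nabla\chi$ is a non-negative continuous multiple of $\m$, so $\m\otimes\nabla\chi\ge0$. Apply \eqref{basic} with $\vartheta=\m\cdot\nabla\chi+\alpha\chi$, and then \eqref{M}. We obtain
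\begin{align*}
\I(\chi\m)&\ge\int_\Omega\chi\Bigl(2\lambda_\m|\nabla u|^2-(\dv\m-\alpha)(|\nabla u|^2-k^2|u|^2)\Bigr)+o(1)\\
&\ge c_0\int_\Omega\chi\,e(u)+o(1).
\end{align*}
The last expression tends to $2c_0\int\chi\,d\mu$, which is positive by \eqref{choice}. This is the desired contradiction.
\end{proof}

\begin{proof}[Proof of Theorems \ref{T1} and \ref{T2}]
\emph{The case $g(s)=s$.} The generator $\mathcal W(u,v)=(v,\Delta u)$ has compact resolvent, and $0$ is not an eigenvalue since $\OD\ne\emptyset$. The open set $\{a>0\}$ is non-empty, because $\int_{\partial\Omega}\m\cdot\nu=\int_\Omega\dv\m>0$. An eigenfunction with a non-zero imaginary eigenvalue has zero Cauchy data on this set, so it vanishes. Thus $i\R$ lies in the resolvent set.

By the Gearhart--Pr\"uss theorem \cite{Pr}, a contraction semigroup on a Hilbert space is exponentially stable if its resolvent exists and is uniformly bounded on $i\R$. By conjugation, it is enough to consider large $k>0$. Let $(ik-\mathcal W)(u,v)=F=(f_1,f_2)$. This means that $iku=v+f_1$ and
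\begin{equation}\label{weak}
\int_\Omega\nabla u\cdot\nabla w+ikvw+\int_{\partial\Omega}avw=\int_\Omega f_2w\qquad(w\in H^1_D).
\end{equation}
By Proposition \ref{Res} and the Fredholm alternative, \eqref{Helm} with $f=-\bar v$ has a solution $w$, and $k\|w\|+\|\nabla w\|\le C\|v\|$. Multiplying \eqref{weak} by $ik$ gives
$$\|v\|^2=\int_\Omega ikf_2w-\nabla f_1\cdot\nabla w.$$
So $\|v\|\le C\|F\|$, where pairs are measured in the energy norm. The dissipation identity gives $\int_{\partial\Omega}a|v|^2\le\|F\|\,\|(u,v)\|$. Taking $w=\bar u$ in \eqref{weak} then gives $\|\nabla u\|\le C\|F\|$. The linear semigroup is therefore exponentially stable.

\emph{General $g$.} We compare with the linear problem and conclude by the usual iteration, as in \cite{LT}. Choose $T$ so that the linear evolution divides the energy by at least $4$ in time $T$. Let $u$ be a strong solution of $(S)$, let $\hat u$ be a strong solution of the linear problem, and put $w=u-\hat u$. The energy of $w$ has derivative
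$$\int_{\partial\Omega}aw'\bigl(u'-g(u')-w'\bigr)\le\frac14\int_{\partial\Omega}a\bigl(u'-g(u')\bigr)^2.$$
Letting the data of $\hat u$ tend to those of $u$, we get
$$E(T)\le\frac12E(0)+\int_0^T\!\!\int_{\partial\Omega}a\bigl(u'^2+g(u')^2\bigr).$$
By \eqref{F}, $s^2+g(s)^2\le C\bigl(sg(s)+(sg(s))^{2/(p+1)}\bigr)$. Also $E(0)-E(T)=\int_0^T\!\int_{\partial\Omega}au'g(u')$. Jensen's inequality and translation in time show that $E_j=E(jT)$ satisfies
$$E_j^{(p+1)/2}\le C(E_j-E_{j+1}).$$
Here $C$ is independent of the data if $p=1$, and depends on a bound for $E(0)$ otherwise.

For $p=1$ the sequence $E_j$ decays geometrically. For $p>1$, $E_j^{-(p-1)/2}$ increases by at least $(p-1)/(2C)$ at each step, as long as $E_j\neq0$. Since $E$ is non-increasing, both theorems follow for strong solutions, and then for all solutions by density.
\end{proof}

\section{Examples}

Consider first the shell $\Omega=\{1<|\x|<2\}\subset\R^n$ with $\m=\x-\x_0$ and $1<|\x_0|<2$. The interface is $\{|\x|=1,\ \x\cdot\x_0=1\}$, and $\m\cdot\tau=|\x-\x_0|>0$ on it. Thus \eqref{S2} fails at every point of $\Gamma$, while Theorems \ref{T1} and \ref{T2} apply. More generally, the feedback of \cite{KZ} works in every smooth domain.

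\begin{corollary}\label{Cor}
Let $\Omega\subset\R^n$, $n\ge2$, be a bounded connected open set with $C^\infty$ boundary. Put $\m=\x-\x_0$, $\ON=\{\m\cdot\nu>0\}$ and $\OD=\{\m\cdot\nu<0\}$, and let $g$ be as in \eqref{F}. The conclusions of Theorems \ref{T1} and \ref{T2} hold for almost every $\x_0$ such that $\OD\ne\emptyset$, and in particular for almost every $\x_0\notin\overline\Omega$.
\end{corollary}

\begin{proof}
The map $(\x,\x_0)\mapsto(\x-\x_0)\cdot\nu(\x)$ is a submersion on $\partial\Omega\times\R^n$. By Sard's theorem, $0$ is a regular value of $\m\cdot\nu$ for almost every $\x_0$, and then \eqref{R} holds. If $\x_0\notin\overline\Omega$, a boundary point nearest to $\x_0$ lies in $\OD$.
\end{proof}

We end by showing how restrictive \eqref{S2} is in the plane.

\begin{proposition}
Let $n=2$, and assume \eqref{G}--\eqref{S1} and \eqref{S2}. If $\Omega$ has $N$ holes, then $N+\frac12\#\Gamma\le1$.
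\end{proposition}

\begin{proof}
Let $Y$ be a Lipschitz field with $Y\cdot\nu>0$ on $\ON$, $Y\cdot\nu<0$ on $\OD$ and $Y=-\tau$ on $\Gamma$. For small $\varepsilon>0$, the field $X=\m+\varepsilon Y$ has no zero on $\partial\Omega$, and $\det\nabla X>0$ almost everywhere because $(\nabla X)^s>0$. So its winding number along the oriented boundary is non-negative.

The winding number of $\nu$ is $1-N$. In the direct frame formed by $\nu$ and the unit tangent, $X$ crosses the tangent axis exactly at the points of $\Gamma$. Each crossing is clockwise, because $X\cdot\tau<0$. The winding number of $X$ is therefore $1-N-\frac12\#\Gamma$.
\end{proof}

For $C^2$ plane domains with $\Gamma\ne\emptyset$, condition \eqref{S2} thus forces $\Omega$ to be simply connected and $\Gamma$ to consist of two points, whatever the multiplier. Corollary \ref{Cor} allows any number of holes and of interface points.

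\end{document}
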